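# Singularity of screened Bernoulli sensing matrices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Aggressive betting recovers a sparse signal from $n$ measurements by inverting the matrix of the $n$ columns most correlated with the response. With Bernoulli sensing this matrix can be singular, and screening makes its entries dependent. We determine the exponential rate of its singularity probability. The main theorem shows that $n$ independent vectors drawn uniformly from an arbitrary subset of $\{-1,1\}^n$ of density $e^{-o(n)}$ are linearly dependent with probability $\{\beta+o(1)\}^n$, where $\beta$ is the largest fraction of the subset lying in one linear hyperplane. For aggressive betting in the sparse regime the rate is $1/2$. We also treat arbitrarily many columns, arbitrary marginal scores and noisy measurements.

*Some key words*: Aggressive betting; Bernoulli matrix; Compressed sensing; Singularity probability; Sure independence screening.

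## 1. INTRODUCTION

In compressed sensing one observes $y=\Phi x$, where $\Phi$ is an $n\times p$ matrix with columns $\phi_1,\ldots,\phi_p$, $p\geqslant n$, and $x$ has a small support $T$ of size $s$. Xue & Zou (2011) built a fast decoder on the sure independence screening of Fan & Lv (2008). It is called aggressive betting and has two steps.

*Step* 1: Let $\mathcal M_*$ index the $n$ largest values of $|y^{\mathrm T}\phi_j|$. We break ties uniformly at random.

*Step* 2: Solve the square system $\Phi_{\mathcal M_*}Z=y$, and set all other coefficients to zero.

Two things must go right. The bet must be secure, meaning that $T\subset\mathcal M_*$, and $\Phi_{\mathcal M_*}$ must be invertible. Xue & Zou (2011) bound the probability of the first event and treat the second as almost sure. This is correct for continuous entries. It is not correct for Bernoulli sensing matrices, whose entries we rescale to be independent uniform signs. We therefore ask how much screening increases the chance of singularity.

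Without screening the answer is known. Following Komlós (1967) and Kahn et al. (1995), Tikhomirov (2020) proved that a square Bernoulli matrix is singular with probability $\{1/2+o(1)\}^n$. This estimate does not transfer to $\Phi_{\mathcal M_*}$. A union bound over bets already fails at $p=1{\cdot}3n$. For $p\geqslant2n-1$ a singular bet always exists, because some $n$ columns have the same product of their first two entries.

We show that, on the exponential scale, screening raises the singularity probability only by concentrating the selected columns on a hyperplane. For correlation screening, the worst hyperplane is always one that makes two rows equal or opposite.

## 2. INVERTIBILITY PROPERTIES OF AGGRESSIVE BETTING

### 2·1. *Theoretical results*

Write $\mathcal C=\{-1,1\}^n$ and let $\nu_0$ be the uniform law on $\mathcal C$. All hyperplanes pass through the origin, and all limits are as $n\to\infty$. Given the response and the screening threshold, the selected columns outside $T$ are independent with a common law. The following class covers the laws that we need.

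DEFINITION 1. *Fix a sequence $g=g(n)\geqslant1$ with $g=o(n)$. A probability measure $\mu$ on $\mathcal C$ is nearly product if $\mu\leqslant e^g\nu$ pointwise for some product probability measure $\nu$. Its hyperplane mass is $\beta(\mu)=\max_H\mu(H)$, the maximum being over hyperplanes.*

The hyperplanes $v_1=\pm v_2$ show that $\beta(\mu)\geqslant1/2$. The uniform law on any subset of density at least $e^{-g}$ is nearly product.

THEOREM 1. *Let the columns of an $n\times n$ matrix $A$ be independent with a common nearly product law $\mu$. Then, uniformly in $\mu$,*
$$
\operatorname{pr}(A\text{ is singular})=\{\beta(\mu)+o(1)\}^n .
$$

Some hypothesis is needed. If $\mu$ mixes $\nu_0$ with a point mass of weight $0{\cdot}1$, then $\beta(\mu)\leqslant0{\cdot}55$, yet $A$ has repeated columns with probability tending to one.

The closest results are those of Tikhomirov (2020) and Jain et al. (2021). For independent, identically distributed entries, Jain et al. (2021) and Hu et al. (2026) obtain finer asymptotics than ours. With dependent entries, sharp rates are known for particular models, such as vectors from the central slice of the cube (Jain et al., 2021) and symmetric matrices (OpenAI, 2026). Theorem 1 differs in two ways. First, the coordinates may be conditioned on an arbitrary event of probability $e^{-o(n)}$, with no symmetry or residual independence. Secondly, they may have different and arbitrary biases. We know of no earlier result in this generality showing even that the probability tends to zero when $\beta(\mu)$ stays away from one.

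The proof follows a normal vector through the moduli $3,9,27,\ldots$. Stopping at the first scale where concentration is excessive, and counting the offending vectors by randomizing them, are ideas of Tikhomirov (2020). Modular counting appears in Maples (2013), Ferber et al. (2021) and OpenAI (2026). The new ingredients are a moment estimate of bounded order, which survives arbitrary conditioning, and a change of lattice determined by $o(n)$ columns, which removes congruences created by that conditioning.

THEOREM 2. *Let $\Phi$ be a Bernoulli sensing matrix and let $y=\Phi x$ with $x\neq0$. If $s\log p=o(n)$, then, uniformly in $x$,*
$$
\operatorname{pr}(\Phi_{\mathcal M_*}\text{ is singular})=\{1/2+o(1)\}^n .
$$

The sample size condition of Xue & Zou (2011) implies $s\log p=o(n)$. In that regime, exact recovery therefore has probability at least $\operatorname{pr}(T\subset\mathcal M_*)-\{1/2+o(1)\}^n$. This supplies the missing step in their recovery guarantee for Bernoulli matrices.

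For exponentially large $p$, screening can change the rate. The next result isolates this effect by fixing the response, and places no upper bound on $p$.

THEOREM 3. *Let $\Phi$ be a Bernoulli sensing matrix and let $y\neq0$ be nonrandom. Uniformly in $y$ and $p\geqslant n$,*
$$
\operatorname{pr}(\Phi_{\mathcal M_*}\text{ is singular})
=e^{o(n)}\operatorname{pr}(\text{two rows of }\Phi_{\mathcal M_*}\text{ are equal or opposite}).
$$

### 2·2. *Numerical values*

Take $y=(1,\ldots,1)^{\mathrm T}$ in Theorem 3, and suppose that, for some $b\in[0,1]$,
$$
n^{-1}\log p\to\{(1+b)\log(1+b)+(1-b)\log(1-b)\}/2 .
$$
We show in the Appendix that
$$
\operatorname{pr}(\Phi_{\mathcal M_*}\text{ is singular})^{1/n}\to(1+b^2)/2. \tag{1}
$$
For this response, singularity thus remains exponentially unlikely up to $p=(2-\epsilon)^n$, for every fixed $\epsilon>0$. Table 1 evaluates the formula.

Table 1. *The limiting rate in* (1)

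| $b$ | 0 | 0·2 | 0·4 | 0·6 | 0·8 | 1 |
|---|---|---|---|---|---|---|
| $\lim n^{-1}\log_2p$ | 0 | 0·029 | 0·119 | 0·278 | 0·531 | 1 |
| Rate | 0·50 | 0·52 | 0·58 | 0·68 | 0·82 | 1 |

## 3. GENERAL SCREENING RULES AND NOISY MEASUREMENTS

Now let $y=\Phi x+\zeta$, where $\zeta$ is any noise independent of $\Phi$. Rank the columns by an arbitrary measurable score $w(y,\phi_j)$. Random tie-breaking amounts to selecting the smallest values of
$$
U_j=\nu_0\{v:w(y,v)>w(y,\phi_j)\}+W_j\,\nu_0\{v:w(y,v)=w(y,\phi_j)\},
$$
where the $W_j$ are independent uniform variables on $(0,1)$.

Call the columns outside $T$ null. Given $(\Phi_T,y)$, their values $U_j$ are independent and uniform. Let $\mu_u$ be the conditional law of a null column given also that $U_j<u$, so that $\mu_u\leqslant\nu_0/u$. Take $u$ to be the $(k+1)$th smallest null value, with $u=1$ if there are exactly $k$ null columns. Given $(\Phi_T,y,u)$, the $k$ best null columns, in order of index, are independent with law $\mu_u$.

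Let $B$ consist of $\Phi_T$ and the $k=n-s$ best null columns. Whenever the bet is secure, $B$ is the matrix to be inverted.

THEOREM 4. *Let $\Phi$ be a Bernoulli sensing matrix with $s+\log p=o(n)$. Let $\beta_T$ be the largest $\mu_u$-probability of a hyperplane containing the columns of $\Phi_T$. Uniformly over signals, noise laws and scores,*
$$
\operatorname{pr}(B\text{ is singular})=e^{o(n)}\{2^{-n}+E(\beta_T^n)\}.
$$

The second term matters even for sensible rules. Suppose that $\zeta=0$, the $2^s$ signed sums of the entries of $x_T$ are distinct, and $n>2^s$. Then two measurements coincide, and every true column has equal entries in those two rows. Ranking columns with this property first never demotes a true column. For $p\geqslant3n$, however, it makes the bet singular with probability tending to one.

Our results concern exact singularity of sign matrices on the exponential scale. They give no useful bound on the smallest singular value. When the rate is one, they do not decide whether the probability tends to zero.

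## APPENDIX

We first prove a general bound and then deduce the theorems. Error terms are uniform once the stated constants and the sequence $g$ are fixed. We use three standard facts.

(i) A $d$-dimensional subspace of a coordinate space, or a translate of it, has $d$ coordinates that determine its elements. In particular, it contains at most $2^d$ sign vectors (Odlyzko, 1988).

(ii) All minimal generating sets of a finite abelian $3$-group have the same size, called its rank. The dual group and the subgroup of elements annihilated by $3$ have this same rank. No subgroup has larger rank.

(iii) If $r$ independent signs $\sigma_i$ each take both values with probability at least $\delta$, and all $b_i\neq0$, then $\sup_z\operatorname{pr}(\sum b_i\sigma_i=z)\leqslant C_0(\delta r)^{-1/2}$ for an absolute constant $C_0$ (Rogozin, 1961).

Fix $\delta\in(0,1/2]$ and $\epsilon>0$. Let $m$ be a measure on $\mathcal C$ of total mass $|m|\leqslant1$, with product measures $m^k$. Let $V$ be the span of $d$ linearly independent sign vectors. Call $(m,V)$ *admissible* if $d\leqslant g$ and $m\leqslant e^g\nu$, where $\nu$ is a product probability measure under which all but at most $g$ coordinates take both signs with probability at least $\delta$. Choose numbers
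$$
\alpha\geqslant\max\{2^{-n},\max_vm(v)\},\qquad
\beta\geqslant\max\{1/2,\max_{H\supset V}m(H)\},
$$
and define
$$
P(m,V)=m^{n-d}\{V+\operatorname{span}(X_1,\ldots,X_{n-d})\neq\mathbb R^n\}.
$$

PROPOSITION 1. *Every admissible pair satisfies $P(m,V)\leqslant e^{o(n)}(\beta^n+e^{\epsilon n}\alpha)$.*

In Lemmas 1 and 2, $(m,V)$ is admissible and $L$ is any subgroup of finite index in $\mathbb Z^n$ containing the support of $m$. Put
$$
L^*=\{a\in\mathbb Q^n:a^{\mathrm T}z\in\mathbb Z\text{ for all }z\in L\},\qquad \Lambda=L^*\cap V^\perp .
$$
Then $\Lambda$ is free of rank $k=n-d$. Write $\chi(t)=\exp(2\pi\mathrm it)$ and $\hat m(\xi)=\sum_vm(v)\chi(\xi^{\mathrm T}v)$. For $a\in\Lambda$ and $q$ a power of $3$, let
$$
D_q(a)=q\,m\{v:q\mid a^{\mathrm T}v\}=\sum_{t\in q^{-1}\mathbb Z/\mathbb Z}\hat m(ta).
$$
This depends only on $a$ modulo $q\Lambda$.

LEMMA 1. *For each fixed power $Q\geqslant3$ of $3$, the vectors $a\in\Lambda$ with $D_Q(a)>2$ lie in $e^{o(n)}$ cosets of $3\Lambda$.*

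*Proof.* For such an $a$ there is an integer $0<c<Q$ with $|\hat m(ca/Q)|\geqslant1/Q$. Given $c$, the class of $b=ca$ modulo $Q\Lambda$ determines $a$ modulo $3\Lambda$. Also $\Lambda/Q\Lambda$ embeds in $L^*/QL^*$. It therefore suffices to count the classes $b\in L^*/QL^*$ with $|\hat m(b/Q)|\geqslant1/Q$.

Fix $r$ and put $Y=\sum_{i=1}^r(X_i-X_{r+i})$. Orthogonality of characters gives
$$
\begin{aligned}
\sum_b|\hat m(b/Q)|^{2r}&=Q^nm^{2r}(Y\in QL)\leqslant e^{2rg}Q^n\nu^{2r}(Y\in Q\mathbb Z^n)\\
&=e^{2rg}\prod_{i=1}^n\sum_{c=0}^{Q-1}|E_\nu\chi(cv_i/Q)|^{2r}
\leqslant e^{2rg}Q^g(1+Q\gamma^r)^n .
\end{aligned}
$$
Here $\gamma=\gamma(\delta,Q)<1$ because $Q$ is odd. The count is at most $Q^{2r}$ times this bound. Let $n\to\infty$ and then $r\to\infty$. □

LEMMA 2. *There is a power $Q=Q(\delta,\epsilon)$ of $3$ with the following property. For large $n$ and every power $q$ of $3$ with $Q<q\leqslant e^{-\epsilon n}/\alpha$, at most $e^{-3n}q^k$ classes $a\in\Lambda/q\Lambda$ satisfy $D_q(a)-D_Q(a)>1$.*

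*Proof.* Choose an integer $J\geqslant4/\epsilon$, then an even $r$ such that $\eta=C_0(\delta r)^{-1/2}\leqslant2^{-J}e^{-5}$, and then $Q\geqslant r!$. For $a$ uniform on $\Lambda/q\Lambda$,
$$
E\big[\{D_q(a)-D_Q(a)\}^r\big]=\sum_tm^r\Big\{\sum_{i=1}^rt_i\,a^{\mathrm T}X_i=0\text{ in }\mathbb Q/\mathbb Z\text{ for all }a\in\Lambda\Big\}. \tag{A1}
$$
The sum is over $t\in(q^{-1}\mathbb Z/\mathbb Z)^r$ with $Qt_i\neq0$ for every $i$.

On the event in (A1), the vector $\omega=\sum t_iX_i\in(q^{-1}\mathbb Z/\mathbb Z)^n$ is annihilated by $\mathbb Z^n\cap V^\perp\subset\Lambda$. This subgroup is a direct summand of $\mathbb Z^n$, so a basis matrix for it has a $k\times k$ minor prime to $3$. Hence $\omega$ is determined by its other $d$ coordinates, each of which is a signed sum of the $t_i$. Thus (A1) is at most
$$
2^{rd}\sum_t\max_\omega m^r\Big(\sum_it_iX_i=\omega\Big). \tag{A2}
$$

Classify $t$ by its relation set $R=\{z\in\{0,\pm1\}^r:z^{\mathrm T}t=0\}$. There are at most $2^{3^r}$ classes. Fix one, and let the real span $S$ of $R$ have dimension $r-j$. A basis of $S$ chosen from $R$ has a nonzero maximal minor $\Delta$ with $|\Delta|\leqslant r!$, where $\Delta=1$ if $S=\{0\}$. The class therefore contains at most $r!\,q^j$ vectors $t$.

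Moreover, $S$ contains no coordinate vector. Otherwise Cramer's rule would give $\Delta t_i=0$ for some $i$, and hence $Qt_i=0$. It follows that some $b\in S^\perp$ has no zero entry.

Since $q$ is odd, two sign vectors having the same inner product with $t$ differ by twice an element of $R$. The equation $\sum t_iX_i=\omega$ therefore confines each row of $(X_1,\ldots,X_r)$ to a fixed translate of $S$. This gives two bounds on its measure. By (i), some $r-j$ columns determine the other $j$, so the measure is at most $\alpha^j$. Also each row has a prescribed inner product with $b$, so domination by $\nu$ and (iii) give the bound $e^{rg}\eta^{n-g}$.

If $j\geqslant J$, the class contributes at most $r!(q\alpha)^j\leqslant r!e^{-4n}$ to the sum in (A2). If $j<J$, then $q\leqslant2^n$ shows that it contributes at most
$$
r!\,2^{Jn}e^{rg}\eta^{n-g}\leqslant e^{-5n+o(n)}.
$$
So (A1) is at most $e^{-4n+o(n)}$, and Markov's inequality completes the proof. □

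The next lemma is an analogue of the large spectrum bound of Chang (2002). Choose $N$ with $3^{N-1}\geqslant n!$, and let $G=(3^{-N}\mathbb Z/\mathbb Z)^n$. Call $\xi\in G$ *heavy* if $m\{v:\xi^{\mathrm T}v=0\}\geqslant(1-\delta/2)|m|$.

LEMMA 3. *If $(m,V)$ is admissible and $|m|\geqslant1/2$, the subgroup $F$ generated by the heavy elements has rank $O(g/\delta)$.*

*Proof.* Take a minimal generating set $\xi_1,\ldots,\xi_\ell$ of heavy elements. The elements indexed by any $I\subset\{1,\ldots,\ell\}$ generate a group of rank $|I|$. By (ii), a vector annihilated by them satisfies $|I|$ independent linear equations modulo $3$. These determine $|I|$ of its signs from the others, so
$$
\nu\{v:\xi_i^{\mathrm T}v=0\text{ for all }i\in I\}\leqslant(1-\delta)^{|I|-g}.
$$
Let $K(v)$ count the indices with $\xi_i^{\mathrm T}v\neq0$. Its mean under $m/|m|$ is at most $\delta\ell/2$. Jensen's inequality and averaging over a uniformly chosen $I$ give
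$$
2^{-\delta\ell/2}\leqslant|m|^{-1}\sum_vm(v)2^{-K(v)}\leqslant2e^g(1-\delta)^{-g}(1-\delta/2)^\ell .
$$
Hence $(e/2)^{\delta\ell/2}\leqslant2(2e)^g$. □

*Proof of Proposition* 1. If $|m|<1/2$, then $P(m,V)\leqslant2^{d-n}$, which suffices. Otherwise let $\ell=o(n)$ be the rank bound in Lemma 3. We prove that
$$
P(m,V)\leqslant e^{o(n)}\{\beta^n+e^{\epsilon n}\alpha+\sup P(m',V')\}. \tag{A3}
$$
The supremum is over $m'\leqslant m$ with $|m'|\leqslant(1-\delta/2)|m|$, and spaces $V'\supset V$ spanned by at most $d+\ell$ sign vectors. These pairs are admissible with $g+\ell$ in place of $g$, and with the same $\alpha$ and $\beta$. After at most $\lceil2/\delta\rceil$ applications the mass is below $1/2$, so (A3) implies the proposition.

Each $X_i$ defines a character $\xi\mapsto\xi^{\mathrm T}X_i$ of $F$. By (ii), at most $\ell$ of these characters generate all the others. Call the corresponding columns pivots. There are $e^{o(n)}$ choices for their positions, so we may fix those positions. By (i), the event that the pivots are dependent modulo $V$ has measure at most $\ell2^{d+\ell}\alpha$.

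Now fix pivot values that are independent modulo $V$. Let $V'$ be their span together with $V$, and put $k=n-\dim V'$. Let $F_0$ consist of the elements of $F$ that annihilate the pivots and the $d$ given generators of $V$. Define
$$
L=\{z\in\mathbb Z^n:\xi^{\mathrm T}z=0\text{ for all }\xi\in F_0\}.
$$
This lattice does not depend on the remaining $k$ columns, but by the choice of pivots it contains them all. It therefore suffices to bound $P(m_L,V')$, where $m_L$ is the restriction of $m$ to $L$.

If $L\cap\mathcal C$ lies in a hyperplane, that hyperplane contains $V$. Then $P(m_L,V')\leqslant\beta^k\leqslant e^{o(n)}\beta^n$. Otherwise the index of $L$, a power of $3$, divides the determinant of an invertible sign matrix. It is then at most $n!$, so $L^*\subset3^{1-N}\mathbb Z^n$.

Define $\Lambda$ and $D_q$ using $(m_L,V')$ and $L$. For $a\in\Lambda$, the vector $a/3$ represents an element of $G$ that annihilates the pivots and the generators of $V$. If it is heavy, it belongs to $F_0$ and annihilates $L$, which means that $a\in3\Lambda$. Consequently
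$$
m_L\{v:3\mid a^{\mathrm T}v\}\leqslant(1-\delta/2)|m|\qquad(a\in\Lambda\setminus3\Lambda). \tag{A4}
$$

Take $Q$ from Lemma 2. We may assume that $e^{-\epsilon n}/\alpha\geqslant3Q$, since otherwise (A3) is trivial. Let $q_*$ be the largest power of $3$ not exceeding $e^{-\epsilon n}/\alpha$.

If the remaining columns fail to span modulo $V'$, one of them, $X_i$, lies in the span of $V'$ and the others. Choose $a\in\Lambda\setminus3\Lambda$ orthogonal to those others, by a fixed rule not involving $X_i$. Then $a$ is orthogonal to all the columns. One of three cases occurs.

*Case* 1: $D_Q(a)>2$. By Lemma 1, $a$ lies in one of $e^{o(n)}$ fixed nonzero cosets of $3\Lambda$. For each coset, let $m'$ be the restriction of $m_L$ to $\{v:3\mid a^{\mathrm T}v\}$. The coset contributes at most $P(m',V')$, and (A4) places this pair within the supremum in (A3).

*Case* 2: $D_Q(a)\leqslant2$ and $D_{q_*}(a)>3$. Let $q>Q$ be the least power of $3$ with $D_q(a)>3$. Then $D_q(a)-D_Q(a)>1$, while $D_{q/3}(a)\leqslant3$ gives $m_L\{v:q\mid a^{\mathrm T}v\}\leqslant9/q$. There are at most $n$ values of $q$. By Lemma 2, each contributes at most
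$$
e^{-3n}q^k(9/q)^k\leqslant2^{-n}\leqslant\alpha .
$$

*Case* 3: $D_{q_*}(a)\leqslant3$. Given the other columns, the event $a^{\mathrm T}X_i=0$ has measure at most $3/q_*$. Summing over $i$ gives at most $9ne^{\epsilon n}\alpha$.

Together these bounds prove (A3). □

*Proof of Theorem* 1. Write $\beta=\beta(\mu)$. All columns lie in a maximizing hyperplane with probability $\beta^n$, which gives the lower bound.

Permute coordinates and change their signs so that their means under $\nu$ satisfy $b_1\geqslant\cdots\geqslant b_n\geqslant0$. Put $h=\lceil(gn)^{1/2}\rceil$, and let $\bar v$ be the average of the first $h$ coordinates. For fixed $\eta>0$, Hoeffding's inequality gives
$$
\mu(\bar v<b_h-\eta)\leqslant\exp(g-h\eta^2/2)\to0 .
$$
Hence $E_\mu(\bar v^2)\geqslant b_h^2-o(1)$, and some $i\neq j$ satisfy $E_\mu(v_iv_j)\geqslant b_h^2-o(1)$. It follows that $\beta\geqslant(1+b_h^2)/2-o(1)$. Therefore
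$$
\kappa=\sum_v\mu(v)^2\leqslant e^{2g}\prod_{i=1}^n\frac{1+b_i^2}{2}\leqslant e^{o(n)}\beta^n . \tag{A5}
$$

Fix $\epsilon\in(0,1/2)$. If $b_h>1-2\epsilon$, then $(\beta+3\epsilon)^n\geqslant1$ for large $n$, and this is a valid upper bound. Otherwise all but at most $h$ coordinates take both signs with $\nu$-probability at least $\epsilon$.

Put $\alpha=e^{\epsilon n}\beta^n$, and call $v$ frequent if $\mu(v)>\alpha$. By (A5), the frequent vectors have total mass at most $e^{-\epsilon n+o(n)}$. With $J=\lceil2/\epsilon\rceil$, the probability of more than $J$ frequent columns is thus at most $2^{-n}$ for large $n$.

In a minimal dependent set of $i\leqslant J$ columns, a column of smallest $\mu$-mass lies in the span of the other $i-1$. Given those others, this has probability at most $2^{i-1}\mu(X)$ by (i), where $X$ is any one of them. So the probability that some set of at most $J$ columns is dependent is at most $J(2n)^J\kappa$.

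Outside these two events, fix the positions and values of the frequent columns, and let $V$ be their span. Apply Proposition 1 to the restriction of $\mu$ to the other vectors, with $\delta=\epsilon$ and with $h$ in place of $g$. Summing over the polynomially many choices of positions gives
$$
\operatorname{pr}(A\text{ is singular})\leqslant e^{2\epsilon n+o(n)}\beta^n .
$$
Since $\epsilon$ is arbitrary, the theorem follows. □

For correlation screening, change the signs of rows so that $y\geqslant0$, and of columns so that $y^{\mathrm T}\phi_j\geqslant0$. These changes preserve singularity, hyperplane mass, and the event that two rows are equal or opposite. They turn $\mu_u$ into a law
$$
\mu\propto f,\qquad f(v)=I(y^{\mathrm T}v>\tau)+c\,I(y^{\mathrm T}v=\tau),\qquad E_{\nu_0}(f)=u/2, \tag{A6}
$$
with $0\leqslant c\leqslant1$.

LEMMA 4. *For $y\neq0$, the law* (A6) *has the following properties, where $C$ is an absolute constant:*

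(a) *$\mu\leqslant4\exp(4n^{1/2})\,\nu$ for a product probability measure $\nu$;*

(b) *$\beta(\mu)=\max_{i\neq j}\{1+|E_\mu(v_iv_j)|\}/2$;*

(c) *$\beta(\mu)\leqslant1/2+C\{\log(2e/u)\}^{1/2}\|y\|_\infty/\|y\|_2$.*

*Proof.* For (a) only, rescale $f$ to have maximum one, and let $\nu_\theta(v)\propto\exp(\theta y^{\mathrm T}v)$. If $E_{\nu_0}(f)\geqslant1/2$, then $\mu\leqslant2\nu_0$. Otherwise, since $E_{\nu_\theta}(f)\to1$ as $\theta\to\infty$, choose $\theta>0$ with $E_{\nu_\theta}(f)=1/2$.

Under $\nu_\theta$, the variable $\log\nu_\theta(v)$ is a sum of $n$ independent terms, each of variance at most one. Let its mean be $-h$. By Chebyshev's inequality, the set $\Gamma=\{v:|\log\nu_\theta(v)+h|\leqslant2n^{1/2}\}$ has probability at least $3/4$. Both $f$ and $1-f$ therefore have integral at least $1/4$ over $\Gamma$. The first statement gives $\sum_vf(v)\geqslant\exp(h-2n^{1/2})/4$. The second gives a point of $\Gamma$ with $y^{\mathrm T}v\leqslant\tau$, so $\nu_\theta\geqslant\exp(-h-2n^{1/2})$ on the support of $f$. These bounds prove (a).

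For (b), the right-hand side is the largest mass of a hyperplane $v_i=\pm v_j$. Let $H=a^\perp$, and suppose first that $a_i$ and $a_j$ are nonzero and unequal. Fix all other coordinates. Of the four remaining vertices, $H$ contains at most one of $(1,-1)$ and $(-1,1)$, and if it contains one, it excludes $(1,1)$. Since $f$ is increasing, the mass outside $H$ is at least that of the two mixed vertices. Summing gives $\mu(H)\leqslant\mu(v_i=v_j)$.

Otherwise all nonzero entries of $a$ are equal. If there are $r$ of them, then $H\cap\mathcal C$ is empty for odd $r$, and is the middle layer in those coordinates for even $r$. The case $r=2$ is already of the required form. The average of $f$ is nondecreasing from each layer to the next. For $r\geqslant6$ we have $\binom r{r/2}\leqslant2^r/3$, so the higher layers together have mass at least $\mu(H)$, and $\mu(H)\leqslant1/2$. For $r=4$, the next layer has mass at least $2\mu(H)/3$. A random pair of the four coordinates differs with probability $2/3$ on the middle layer and $1/2$ on the next. Hence some pair satisfies $\mu(v_i=-v_j)\geqslant\mu(H)$.

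For (c), we use Theorem 1·4 of Keller & Klein (2019). For a half-space with unit normal $a$ and $\nu_0$-measure $z\leqslant1/2$, it bounds the probability that flipping a given coordinate changes membership by an absolute constant times $\|a\|_\infty z\{\log(1/z)\}^{1/2}$. Taking complements extends the bound to all $z$, with the concave function $z\{\log(e/z)\}^{1/2}$ in place of $z\{\log(1/z)\}^{1/2}$. For an increasing half-space, this flipping probability is twice the integral of $v_i$ over it. Since $f$ is a convex combination of two half-space indicators, Jensen's inequality gives
$$
E_\mu(v_i)\leqslant C\{\log(2e/u)\}^{1/2}\|y\|_\infty/\|y\|_2 .
$$
Pairing the points that differ only in coordinate $i$ shows that $|E_\mu(v_iv_j)|\leqslant E_\mu(v_i)$. Now apply (b). □

*Proof of Theorem* 4. More generally, fix $T'\subset T$ and form $B_{T'}$ from $\Phi_{T'}$ and the $k=n-|T'|$ best null columns, provided that there are that many. Let $u$ be the corresponding threshold. Then
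$$
\operatorname{pr}(u<p^{-2})\leqslant\binom pkp^{-2k}\leqslant n^{-k}.
$$
By (i), the columns of $\Phi_{T'}$ are dependent with probability at most $s2^{s-n}$.

Outside these events, condition on $(\Phi_T,y,u)$. Apply Proposition 1 with $m=\mu_u$, $\nu=\nu_0$, $\alpha=p^22^{-n}$, and $V$ the span of $\Phi_{T'}$. Letting $\epsilon\to0$ gives
$$
\operatorname{pr}(B_{T'}\text{ is singular})\leqslant e^{o(n)}\{2^{-n}+E(\beta_{T'}^n)\}, \tag{A7}
$$
where $\beta_{T'}=\max_{H\supset V}\mu_u(H)$. The case $T'=T$ is the required upper bound.

Conversely, all selected null columns lie in a maximizing hyperplane with conditional probability at least $\beta_T^n$. Two specified selected null columns coincide with conditional probability $\sum_v\mu_u(v)^2\geqslant2^{-n}$. Either event makes $B$ singular. □

*Proof of Theorem* 2. The bet always contains the $n-s$ best null columns, so the coincidence bound just given yields the lower bound $2^{-n}$.

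For a sufficiently small absolute constant $\eta>0$, we have $\operatorname{pr}(|y_i|\leqslant\eta\|x\|_2)\leqslant1/2$. If $\|x\|_\infty>\eta\|x\|_2$, this follows by flipping the sign attached to a largest coefficient. Otherwise it follows from the Berry–Esseen theorem.

Put $h=\lceil(ns\log p)^{1/2}\rceil=o(n)$. The $y_i$ are independent, so except with probability $2^{-n+o(n)}$ at least $h$ of them exceed $\eta\|x\|_2$ in absolute value. Also $\|y\|_\infty\leqslant s^{1/2}\|x\|_2$. If in addition $u\geqslant p^{-2}$, Lemma 4(c) gives
$$
\beta_{T'}\leqslant\beta(\mu_u)\leqslant1/2+O\{(s\log p/h)^{1/2}\}=1/2+o(1).
$$
Thus (A7) is at most $\{1/2+o(1)\}^n$. Up to the order of its columns, $\Phi_{\mathcal M_*}$ is one of at most $2^s=e^{o(n)}$ matrices $B_{T'}$. A union bound completes the proof. □

*Proof of Theorem* 3 *and of* (1). Condition on the threshold $u$ for $k=n$. By Lemma 4(a) and Theorem 1, the singularity probability is at most $e^{o(n)}\beta(\mu_u)^n$, uniformly in $y$ and $u$. By Lemma 4(b), two rows are equal or opposite with probability at least $\beta(\mu_u)^n$. That event implies singularity, so integrating over $u$ proves the theorem.

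For (1), binomial tail bounds give $1/(np)\leqslant u\leqslant n^2/p$ except with probability $o(2^{-n})$. Uniformly over this range, Stirling's formula shows that the coordinate average under (A6) converges in probability to $b$. The coordinates are exchangeable, so $E_\mu(v_iv_j)\to b^2$ for $i\neq j$. Lemma 4(b) and Theorem 1 now give (1). □
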